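# Analysis of Distributed Stochastic Dual Coordinate Ascent with Shared Examples

Claude

*Autonomous unpublished manuscript*

## Abstract

Yang, Zhu, Jin and Lin (2013) proved that the error of the practical DisDCA algorithm falls exponentially in the number $m$ of local updates per round when different machines hold orthogonal data. They argued from experiments that this extends to general data. In the worst case it does not, and we ask how much data the machines must share to restore it.

Starting from any partition with $N$ examples per machine, we give about $M$ random examples of each machine a second holder, and alternate between the two partitions. For least squares with condition number $c$, a constant-factor reduction of the error takes

$$1+\frac{c+N}{m}+\min\Big\{c,\ \frac{c+N}{M}\Big\}$$

rounds, and this rate is tight up to one logarithm. Thus sharing $M$ examples per machine extends the speed-up to $m\approx M$. We also prove a dimension-free bound for all smooth convex losses. In both cases, once $N$ is large enough relative to $c$, copying any fixed fraction of the data gives a rate independent of $c$.

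## 1 Introduction

Distributed learning algorithms save communication by computing more between rounds. In distributed stochastic dual coordinate ascent (DisDCA; Yang, 2013), each machine makes $m$ dual updates before the local models are averaged. The saving depends on how far $m$ can be raised before further updates stop helping.

Yang et al. (2013) showed that they never stop helping if the machines hold mutually orthogonal data. For general data they obtained the factor $(1-\frac1{c+N})^{m}$ per round, multiplied by a correction that they examined only empirically. Later guarantees for the practical updates (Ma et al., 2015; Zheng et al., 2017) require order $c$ rounds in the worst case, however large $m$ is.

A user cannot make the data orthogonal, but can store some examples twice. This paper determines how much of the speed-up such copies recover. We first give matching upper and lower bounds for least squares. We then treat general smooth losses, including the squared hinge and logistic losses, where our bounds match in only part of the parameter range. The original partition is arbitrary, and no example is transmitted after the initial copying.

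## 2 DisDCA: one partition versus two partitions

Let $x_1,\dots,x_n\in\mathbb R^d$ satisfy $\|x_i\|\le1$, and let the losses $\phi_i$ be nonnegative, convex and $L$-smooth. The primal and dual objectives are

$$P(w)=\frac1n\sum_i\phi_i(x_i\cdot w)+\frac\lambda2\|w\|^2,\qquad D(\alpha)=-\frac1n\sum_i\phi_i^*(-\alpha_i)-\frac\lambda2\|w(\alpha)\|^2,$$

where $w(\alpha)=\frac1{\lambda n}\sum_i\alpha_ix_i$. Let $w^*,\alpha^*$ be the optimal solutions and $c=L/\lambda$. For iterates $\alpha^t$ and $w^t=w(\alpha^t)$, put $\epsilon_t=D(\alpha^*)-D(\alpha^t)$. We have $\frac\lambda2\|w^t-w^*\|^2\le\epsilon_t$, and $P$ is $(L+\lambda)$-smooth. The duality gap is therefore at most $(2+c)\epsilon_t$, so it suffices to bound $\epsilon_t$.

There are $K\ge2$ machines. Example $i$ is originally on machine $r(i)$, and each machine has $N=n/K$ examples. Fix $M\in[0,N]$ and let $p=M/N$. Each example independently joins the *shared set* $\mathcal S$ with probability $p$. A shared example is copied to an independent, uniformly random machine $s(i)$, which may equal $r(i)$. For the other examples, $s(i)=r(i)$. This *placement* is drawn only once.

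> **Algorithm 1: DisDCA with shared examples**
>
> Start from $\alpha^0=0$ and $w^0=0$. In round $t=1,\dots,T$, let $q=r$ if $t$ is odd and $q=s$ otherwise. Machine $k$ owns the examples with $q(i)=k$.
>
> 1. Machine $k$ sets $u_k=w^{t-1}$ and repeats the following $m$ times.
>    - With probability $1/2$, draw $i$ uniformly from its examples. Otherwise draw $i$ uniformly from its shared examples, or from all its examples if none is shared.
>    - Compute $\Delta\alpha_i=\arg\max_a\ -\phi_i^*(-\alpha_i-a)-a\,x_i\cdot u_k-\frac{a^2\|x_i\|^2}{2\lambda N}$.
>    - Add $\Delta\alpha_i$ to $\alpha_i$, and add $\frac{\Delta\alpha_i}{\lambda N}x_i$ to $u_k$.
> 2. Set $w^t=\frac1K\sum_ku_k$, and pass each shared $\alpha_i$ to its next owner.

A machine with no examples is idle. The update is the practical one, with its usual scale $K$. For $M=0$, Algorithm 1 is the practical DisDCA with independent uniform sampling.

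Fix $\delta\in(0,1)$ and let $\ell=\log(2n/\delta)$. The letter $C$ denotes absolute constants. **Throughout, either $M=0$ or $M\ge C_0\ell$**, where $C_0$ is a sufficiently large absolute constant.

Call a placement *regular* if each machine owns at most $2M$ shared examples under both partitions. By the Chernoff bound, this fails with probability at most $2Ke^{-M/3}\le\delta/2$ when $M>0$. Under a regular placement, a machine sends at most $2M$ extra scalars per round and owns at most $3N$ examples. The sampling probabilities then satisfy

$$\pi_i\ge\frac1{6N}\ \text{ for all } i,\qquad \pi_i\ge\frac1{6M}\ \text{ for } i\in\mathcal S.\tag{1}$$

Let $\Theta=\big(1-\frac1{6(c+N)}\big)^m$. Our point of comparison is the analysis of CoCoA$^+$, which contains the practical DisDCA as a special case.

**Theorem 1 (Ma et al., 2015).** *For $M=0$, we have $\mathrm E\,\epsilon_T\le\big(1-\frac{1-\Theta}{1+c}\big)^T\epsilon_0$.*

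**Remark:** Takáč et al. (2015) observed that this analysis shows no advantage over mini-batch updates. Zheng et al. (2017) obtain order $c+N/m$ rounds for any local procedure that does at least as well as the naive update. They also reduce the dependence on $c$ to a square root by acceleration. All of these worst-case bounds grow with $c$ even when $N\gg c$ and the local problems are solved exactly.

## 3 Analysis of DisDCA with Shared Examples for Least Squares

In this section $\phi_i(z)=\frac12(z-y_i)^2$, so $c=1/\lambda$. Division by $M=0$ gives $+\infty$. Expectations in the theorems are conditional on the placement.

**Theorem 2.** *Fix any data and any original partition, and let*

$$\Lambda=1+\frac{c+N}m+\min\Big\{c,\ \frac{N+c\ell}M\Big\}.$$

*With probability at least $1-\delta$ over the placement, for all $m\ge1$ and all $T$,*

$$\mathrm E\,\epsilon_T\le\Big(1-\frac1{C\Lambda}\Big)^{\lfloor T/2\rfloor}\epsilon_0 .$$

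**Theorem 3.** *Let $M\le N/4$, and suppose that*

$$\Lambda_0=\frac{c+N}m+\min\Big\{c,\ \frac{c+N}M\Big\}\ge36 .$$

*There are feature vectors with the following property. If the labels are independent random signs, then $\epsilon_0\le\frac12$, and with probability at least $1-\delta$ over the placement,*

$$\mathrm E\,\epsilon_T\ge\frac1{2n(1+c)}\Big(1-\frac{36}{\Lambda_0}\Big)^{2T+2}\quad\text{for all }T.$$

*The expectation is over the labels and the sampling.*

**Remark:** Since $\Lambda\le1+\ell\Lambda_0$, the two exponents agree up to a factor $O(\ell)$. They agree up to a constant when $N\ge c\ell$.

- For $M=0$, the worst-case speed-up ends at $m\approx1+N/c$. Beyond that point, the correction factor of Yang et al. (2013) must cancel their exponential term.
- For $N\ge c\ell$ and $m\le M$, the error decays as $\exp(-\Omega(mT/N))$ on arbitrary data. Up to a constant in the exponent, this is their rate $(1-\frac K{c+n})^{mT}$ for orthogonal data.
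- For $N\ge c\ell$ and $m\ge M$, copying a fraction $p$ of the data gives relative error $\varepsilon$ in $O(p^{-1}\log(1/\varepsilon))$ rounds.

To see why sharing helps, take $x_i=1$ for all $i$. Suppose that $\alpha-\alpha^*$ equals $+1$ on one machine and $-1$ on another. The errors cancel in $w$, but neither machine knows this. Each sees $1+c$ times the true curvature, and removes only a $1/(1+c)$ fraction of its error. A shared example instead carries its dual variable to another machine without changing $w$. The opposite errors can then cancel locally.

The slowness of fixed blocks, and the benefit of drawing new blocks at every iteration, were studied by Tu et al. (2017) and by Mendler-Dünner and Lucchi (2020). The latter work in shared memory, because repartitioning a cluster means moving the data. The closest proposal to ours is that of Zhu and Ye (2022), who share a small fixed pool of examples in ADMM and conjugate gradient methods. For ADMM on least squares, they identify homogeneous data as a worst case, show that sharing strictly improves on it, and report large empirical gains. Alternating between overlapping blocks is the idea of the Schwarz method, for which an inverse dependence on the overlap is classical in elliptic problems (Dryja and Widlund, 1994).

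### 3.1 Proof

The proof of Theorem 2 has three parts:

1. A round that makes little progress leaves local models that fit the current dual variables.
2. Local models that agree on the shared examples are close to one global model.
3. Such a global model certifies that the error is small.

The lemmas and Theorem 3 are proved in the appendix.

For $u=(u_1,\dots,u_K)$, write $\bar u=\frac1K\sum_ku_k$ and $|u|^2=\frac1K\sum_k\|u_k\|^2$. A single vector is identified with the constant tuple. Define

$$F_i(z,b)=\phi_i(z)+\phi_i^*(-b)+bz\ \ge\ \frac{(b+\phi_i'(z))^2}{2L}.\tag{2}$$

The inequality holds because $F_i(z,\cdot)$ is $1/L$-strongly convex, with minimum $0$ at $-\phi_i'(z)$. In round $t$, define

$$u_k(\beta)=w^{t-1}+\frac1{\lambda N}\sum_{q(i)=k}(\beta_i-\alpha_i^{t-1})x_i,\qquad G_t(\beta)=-\frac1n\sum_i\phi_i^*(-\beta_i)-\frac\lambda2|u(\beta)|^2.$$

The function $G_t$ separates over machines, and the round performs exact coordinate ascent on it. Let $\hat\alpha$ be its maximizer and $\hat u=u(\hat\alpha)$. The first lemma collects standard facts, valid for all our losses. Its part (c) is the basic estimate of Shalev-Shwartz and Zhang (2013).

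**Lemma 1.** *(a) We have $G_t\le D$, with equality at $\alpha^{t-1}$. For every $w$,*

$$P(w)-G_t(\beta)=\frac1n\sum_iF_i(x_i\cdot w,\beta_i)+\frac\lambda2|u(\beta)-w|^2.$$

*(b) We have*

$$G_t(\hat\alpha)-G_t(\beta)=\frac1n\sum_iF_i(x_i\cdot\hat u_{q(i)},\beta_i)+\frac\lambda2|u(\beta)-\hat u|^2\le\frac1n\sum_iF_i(x_i\cdot u_{q(i)}(\beta),\beta_i).$$

*(c) Starting from $\beta$, one update on every machine increases $G_t$ in expectation by at least*

$$\frac N{c+N}\cdot\frac1n\sum_i\pi_iF_i(x_i\cdot u_{q(i)}(\beta),\beta_i).$$

Let $g_t=G_t(\hat\alpha)-D(\alpha^{t-1})$ be the available progress, and let $h_t=G_t(\alpha^t)-D(\alpha^{t-1})$ be the progress achieved. For a regular placement, Lemma 1 and (1) give

$$0\le h_t\le g_t\le\epsilon_{t-1},\qquad h_t\le\epsilon_{t-1}-\epsilon_t,\qquad \mathrm E[g_t-h_t]\le\Theta\,\mathrm E g_t.\tag{3}$$

For least squares, the progress achieved also controls how far the iterates move.

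**Lemma 2.** *For least squares, the dual vector $\beta$ after any fixed number $j\le m$ of inner steps of round $t$ satisfies*

$$\mathrm E\Big[\frac1n\|\beta-\alpha^{t-1}\|^2+\lambda|u(\beta)-w^{t-1}|^2\Big]\le6\,\mathrm Eh_t.$$

The next lemma takes the place of orthogonality. It must hold uniformly over the local models, because the iterates depend on the placement.

**Lemma 3.** *Let $M>0$. With probability at least $1-\delta/2$, for all tuples $u,v$ and all $w$,*

$$\frac1n\sum_i\big(x_i\cdot(u_{r(i)}-\bar v)\big)^2\le\frac2{pn}\sum_{i\in\mathcal S}\big(x_i\cdot(u_{r(i)}-v_{s(i)})\big)^2+\frac{32\ell}M\big(|u-w|^2+|v-w|^2\big).$$

We now prove Theorem 2. Fix a regular placement, satisfying Lemma 3 if $M>0$. Let $t$ be odd and put $\eta=\mathrm E[h_t+h_{t+1}]$.

Inspect rounds $t$ and $t+1$ after independent, uniformly random numbers of inner steps in $\{0,\dots,m-1\}$. Call the two states $(\beta,u)$ and $(\beta',v)$. Their residuals are

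$$\xi_i=x_i\cdot u_{r(i)}-y_i+\beta_i,\qquad \xi_i'=x_i\cdot v_{s(i)}-y_i+\beta_i'.$$

Here $F_i(z,b)=\frac12(z-y_i+b)^2$. Summing Lemma 1(c) over the inner steps and using (1) gives

$$\mathrm E\,\frac1n\sum_i\xi_i^2\le12\,\frac{c+N}m\,\eta,\qquad \mathrm E\,\frac1{pn}\sum_{i\in\mathcal S}(\xi_i^2+\xi_i'^2)\le12\,\frac{c+N}m\,\eta,\tag{4}$$

where the second bound is for $M>0$. Put $\Delta^2=|u-w^t|^2+|v-w^t|^2$. Applying Lemma 2 at the two inspected times and at the end of round $t$, we get

$$\lambda\,\mathrm E\Delta^2\le24\eta,\qquad \frac1n\mathrm E\|\beta-\beta'\|^2\le36\eta.\tag{5}$$

Let $Z$ be the left side of Lemma 3. We have $D(\alpha^*)\le P(\bar v)$, $D(\alpha^t)\ge G_t(\beta)$ and $|u-\bar v|^2\le2\Delta^2$. Lemma 1(a) therefore gives

$$\epsilon_t\le P(\bar v)-G_t(\beta)\le\frac1n\sum_i\xi_i^2+Z+\lambda\Delta^2.\tag{6}$$

We bound $Z$ in two ways. First, $Z\le|u-\bar v|^2\le2\Delta^2$, so $\mathrm EZ\le48c\eta$. Second, suppose $M>0$. Substitute

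$$x_i\cdot(u_{r(i)}-v_{s(i)})=\xi_i-\xi_i'-(\beta_i-\beta_i')$$

into Lemma 3 with $w=w^t$. By (4) and (5),

$$\mathrm EZ\le C\Big(\frac{c+N}m+\frac1p+\frac{c\ell}M\Big)\eta .$$

Using the smaller bound in (6), and then (3), we obtain

$$\mathrm E\epsilon_{t+1}\le\mathrm E\epsilon_t\le C\Lambda\eta\le C\Lambda\,(\mathrm E\epsilon_{t-1}-\mathrm E\epsilon_{t+1}).$$

Rearranging and iterating over odd $t$ proves Theorem 2. ∎

## 4 Analysis of DisDCA with Shared Examples in the General Case

For a general loss, the curvature at an example depends on the iterate, and hence on the placement. There is no fixed matrix to which a concentration inequality applies. We instead compare local models through the Bregman divergences

$$B_i(a,b)=\phi_i(x_i\cdot a)-\phi_i(x_i\cdot b)-\phi_i'(x_i\cdot b)\,x_i\cdot(a-b).$$

**Theorem 4.** *Fix any data, any losses as in Section 2, and any original partition. Let $M>0$ and*

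$$\Lambda'=\frac1{1-\Theta}\left(\frac NM+\sqrt{\frac{c\,\Theta N}M}+\frac{c\,\ell^{3/2}}{\sqrt M}+\frac{c^2\ell^2}{KM}\right).$$

*With probability at least $1-\delta$ over the placement, for all $m\ge1$ and all $T$,*

$$\mathrm E\,\epsilon_T\le\Big[\Big(1-\frac1{C\Lambda'}\Big)^{\lfloor T/2\rfloor}+C\Lambda'4^{-n}\Big]\epsilon_0.$$

**Remark:** Take $m\ge6(c+N)\log(2+c)$, so that $\Theta\le1/(2+c)$.

- If $c\le\min\{N/\sqrt{M\ell^3},\ \sqrt n/\ell\}$, then $\Lambda'=O(1/p)$. By Theorem 3 this is optimal whenever $p\le1/4$ and $c\ge1/p$.
- For the common choice $c=\sqrt n$ and constant $p$, we get $\Lambda'=\tilde O(\sqrt K)$. With one partition the worst case is of order $\sqrt n$, and the accelerated guarantee is of order $n^{1/4}$.

The term $4^{-n}$ comes from a union bound over $n+1$ scales of accuracy.

Primal methods that use sampled data can reach comparable or smaller round counts (Lee et al., 2017; Hendrikx et al., 2020). Our improvement is over the known guarantees for dual coordinate ascent. The term $c/\sqrt M$ has the same order as the relative condition number of Hendrikx et al. Their bound needs a Lipschitz second derivative and a bounded domain, and Theorem 4 needs neither.

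The following lemma replaces Lemma 3. Both of its error terms contain the disagreement $\Delta$, which allows us to charge them to the progress of the algorithm. Assume $\epsilon_0>0$, and put $R=\sqrt{8\epsilon_0/\lambda}$ and $R_0=2^{-n}R$.

**Lemma 4.** *With probability at least $1-\delta/2$, the following holds for all $\Delta,\rho\in[R_0,R]$. If $|u-w|^2+|v-w|^2\le\Delta^2$ and $\|w-w^*\|\le\rho$, then*

$$\frac1n\sum_iB_i(\bar v,u_{r(i)})\le\frac1{pn}\sum_{i\in\mathcal S}B_i(v_{s(i)},u_{r(i)})+CL\Big(\frac{\ell^{3/2}\Delta^2}{\sqrt M}+\frac{\ell\Delta\rho}{\sqrt{KM}}\Big).$$

To prove Theorem 4, fix a regular placement satisfying Lemma 4, and let $t$ be odd. Let $\hat\alpha$ maximize $G_t$. Let $u$ and $v$ be the local models at the maximizers of $G_t$ and $G_{t+1}$. Put $w=w^t$ and $g=g_t+g_{t+1}\le2\epsilon_0$.

Apply Lemma 1(b) at the start of round $t$, at its end, and at the start of round $t+1$. With (2), this gives

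$$\begin{aligned}\frac\lambda2|u-w^{t-1}|^2&\le g_t,\\ \frac1{2Ln}\|\alpha^t-\hat\alpha\|^2+\frac\lambda2\|\bar u-w\|^2&\le g_t-h_t,\\ \frac1n\sum_iF_i(x_i\cdot v_{s(i)},\alpha_i^t)+\frac\lambda2|v-w|^2&\le g_{t+1}.\end{aligned}\tag{7}$$

Since $|u-w|^2=|u-\bar u|^2+\|\bar u-w\|^2$ and $|u-\bar u|\le|u-w^{t-1}|$, it follows that

$$|u-w|^2+|v-w|^2\le4g/\lambda.\tag{8}$$

Optimality gives $\hat\alpha_i=-\phi_i'(x_i\cdot u_{r(i)})$, and so $F_i(x_i\cdot a,\hat\alpha_i)=B_i(a,u_{r(i)})$ for every $a$. By Lemma 1(a) and (8),

$$\epsilon_t\le P(\bar v)-G_t(\hat\alpha)+(g_t-h_t)\le\frac1n\sum_iB_i(\bar v,u_{r(i)})+5g.\tag{9}$$

Next, expanding the definitions gives

$$B_i(v_{s(i)},u_{r(i)})=F_i(x_i\cdot v_{s(i)},\alpha^t_i)-F_i(x_i\cdot u_{r(i)},\alpha_i^t)-(\alpha_i^t-\hat\alpha_i)\,x_i\cdot(v_{s(i)}-u_{r(i)}).$$

Regularity and (8) imply $\frac1n\sum_{i\in\mathcal S}\|v_{s(i)}-u_{r(i)}\|^2\le16pg/\lambda$. Using $F_i\ge0$, (7) and the Cauchy–Schwarz inequality, we obtain

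$$\frac1{pn}\sum_{i\in\mathcal S}B_i(v_{s(i)},u_{r(i)})\le\frac gp+\sqrt{\frac{32c\,(g_t-h_t)\,g}p}.\tag{10}$$

Now apply Lemma 4 with $\Delta^2=\max\{4g/\lambda,R_0^2\}$ and $\rho^2=\max\{2\epsilon_t/\lambda,R_0^2\}$. Both radii lie in $[R_0,R]$. The last error term satisfies

$$\frac{CL\ell\Delta\rho}{\sqrt{KM}}\le\frac{\lambda\rho^2}4+\frac{C^2c^2\ell^2}{KM}\lambda\Delta^2,\qquad \frac{\lambda\rho^2}4\le\frac{\epsilon_t}2+\frac{\lambda R_0^2}4.$$

Combine this with (9) and (10), and move $\epsilon_t/2$ to the left. By (3) and Cauchy–Schwarz,

$$\mathrm E\sqrt{(g_t-h_t)g}\le\sqrt\Theta\,\mathrm Eg,\qquad (1-\Theta)\,\mathrm Eg\le\mathrm E\epsilon_{t-1}-\mathrm E\epsilon_{t+1}.$$

Taking expectations therefore yields

$$\mathrm E\epsilon_{t+1}\le\mathrm E\epsilon_t\le C\Lambda'\big(\mathrm E\epsilon_{t-1}-\mathrm E\epsilon_{t+1}+4^{-n}\epsilon_0\big).$$

Hence $\mathrm E\epsilon_{t+1}\le\frac{C\Lambda'}{1+C\Lambda'}(\mathrm E\epsilon_{t-1}+4^{-n}\epsilon_0)$. Iterating over odd $t$ proves Theorem 4. ∎

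## 5 Conclusions and Open Problems

A fixed random overlap between machines restores the exponential speed-up of the practical DisDCA on arbitrary data. For least squares, the speed-up lasts until the number of local updates reaches the number of shared examples per machine, and the resulting rate is tight up to a logarithm. For general smooth losses, a shared fraction $p$ gives $O(1/p)$ rounds per constant-factor reduction once the machines hold enough data.

Two questions remain open. First, does the rate of Theorem 2 hold for every smooth convex loss? Theorem 4 needs more local updates and has a worse dependence on $c$. Second, can momentum reduce $1/p$ to $1/\sqrt p$ for general losses with inexact local solutions?

## References

- M. Dryja and O. Widlund. Domain decomposition algorithms with small overlap. *SIAM J. Sci. Comput.*, 1994.
- H. Hendrikx, L. Xiao, S. Bubeck, F. Bach and L. Massoulié. Statistically preconditioned accelerated gradient method for distributed optimization. *ICML*, 2020.
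- J. Lee, Q. Lin, T. Ma and T. Yang. Distributed stochastic variance reduced gradient methods by sampling extra data with replacement. *JMLR*, 2017.
- C. Ma, V. Smith, M. Jaggi, M. Jordan, P. Richtárik and M. Takáč. Adding vs. averaging in distributed primal-dual optimization. *ICML*, 2015.
- A. Maurer. A vector-contraction inequality for Rademacher complexities. *ALT*, 2016.
- C. Mendler-Dünner and A. Lucchi. Randomized block-diagonal preconditioning for parallel learning. *ICML*, 2020.
- S. Shalev-Shwartz and T. Zhang. Stochastic dual coordinate ascent methods for regularized loss minimization. *JMLR*, 2013.
- M. Takáč, P. Richtárik and N. Srebro. Distributed mini-batch SDCA. arXiv:1507.08322, 2015.
- J. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 2012.
- S. Tu, S. Venkataraman, A. Wilson, A. Gittens, M. Jordan and B. Recht. Breaking locality accelerates block Gauss-Seidel. *ICML*, 2017.
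- A. van der Vaart and J. Wellner. *Weak Convergence and Empirical Processes*. Springer, 1996.
- T. Yang. Trading computation for communication: distributed stochastic dual coordinate ascent. *NIPS*, 2013.
- T. Yang, S. Zhu, R. Jin and Y. Lin. Analysis of distributed stochastic dual coordinate ascent. arXiv:1312.1031, 2013.
- S. Zheng, J. Wang, F. Xia, W. Xu and T. Zhang. A general distributed dual coordinate optimization framework for regularized loss minimization. *JMLR*, 2017.
- M. Zhu and Y. Ye. How a small amount of data sharing benefits distributed optimization and learning. arXiv:2208.09735, 2022.

## Appendix

### Proof of Lemma 1

The mean of $u(\beta)$ is $w(\beta)$, so $G_t(\beta)=D(\beta)-\frac\lambda2|u(\beta)-w(\beta)|^2$. Direct expansion gives

$$P(w)-D(\beta)=\frac1n\sum_iF_i(x_i\cdot w,\beta_i)+\frac\lambda2\|w-w(\beta)\|^2.$$

These two identities prove (a).

For dual feasible $\beta,\beta'$, put $z_i=x_i\cdot u_{q(i)}(\beta')$. Expanding the quadratic term gives

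$$G_t(\beta')-G_t(\beta)=\frac1n\sum_i\big[F_i(z_i,\beta_i)-F_i(z_i,\beta_i')\big]+\frac\lambda2|u(\beta)-u(\beta')|^2.\tag{11}$$

At $\beta'=\hat\alpha$, optimality says that $F_i(z_i,\hat\alpha_i)=0$. This proves the identity in (b). Exchanging the roles of $\beta$ and $\hat\alpha$ in (11), and dropping nonnegative terms, proves the inequality.

For (c), let $z=x_i\cdot u_{q(i)}(\beta)$. By (11), adding $a$ to $\beta_i$ increases $nG_t$ by

$$F_i(z,\beta_i)-F_i(z,\beta_i+a)-\frac{a^2\|x_i\|^2}{2\lambda N}.$$

Take $a=-\theta(\phi_i'(z)+\beta_i)$ with $\theta=N/(c+N)$. By strong convexity, the increase is at least

$$\theta F_i(z,\beta_i)+\frac\theta2\Big(\frac{1-\theta}L-\frac\theta{\lambda N}\Big)(\phi_i'(z)+\beta_i)^2=\theta F_i(z,\beta_i).$$

The exact update does at least as well. Average over $i$ and sum over machines. ∎

### Proof of Lemma 2

Condition on the start of the round. Let $\Gamma$ be the Gram matrix, and let $\Gamma_q$ retain only its entries with $q(i)=q(i')$. The Hessian of $-nG_t$ is $H=I+\frac cN\Gamma_q$. We use the inner product defined by $H$.

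Let $e_j$ be the dual vector after $j$ steps, minus $\hat\alpha$. Then $e_{j+1}=(I-\Pi_j)e_j$, where $\Pi_j$ is the orthogonal projection onto the span of the sampled coordinates. The $\Pi_j$ are independent, and their common mean $\Pi$ is self-adjoint with spectrum in $[0,1]$. Put

$$A=\langle e_0,(I-(I-\Pi)^j)e_0\rangle,\qquad A'=\|e_0\|_H^2-\mathrm E\|e_j\|_H^2\le2n\,\mathrm Eh_t.$$

By Jensen's inequality,

$$A'=\sum_{l<j}\mathrm E\langle e_l,\Pi e_l\rangle\ge\sum_{l<j}\langle e_0,\Pi(I-\Pi)^{2l}e_0\rangle\ge\frac A2.$$

The last step uses $\sum_{l<j}x(1-x)^{2l}=\frac{1-(1-x)^{2j}}{2-x}\ge\frac{1-(1-x)^j}2$ on $[0,1]$. Therefore

$$\mathrm E\|e_j-e_0\|_H^2=2A-A'\le3A'\le6n\,\mathrm Eh_t.$$

Dividing by $n$ gives the lemma. ∎

### Proof of Lemma 3

We use the matrix Chernoff bound (Tropp, 2012, Theorem 1.1). Suppose that independent positive semidefinite matrices of order $d'$ have norm at most $b$, and that their means sum to $I$. Then their sum is at least $\frac12I$, except with probability $d'e^{-1/(8b)}$.

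By translation, assume $w=0$. We may also restrict all vectors to the span of the data. The pairs $(u,v)$ then form a space of dimension at most $2n^2$, with squared norm $|u|^2+|v|^2$. The quadratic forms

$$Y_i(u,v)=\frac{\mathbf 1_{i\in\mathcal S}}{pn}\big(x_i\cdot(u_{r(i)}-v_{s(i)})\big)^2$$

are independent and have norm at most $2K/(pn)=2/M$.

Let $\theta=32\ell/M$ and $A=\sum_i\mathrm EY_i+\theta I$. Apply the bound, with $b=2/(M\theta)$, to the matrices $A^{-1/2}Y_iA^{-1/2}$ together with deterministic pieces of norm at most $b$ that sum to $\theta A^{-1}$. Except with probability $2n^2e^{-2\ell}\le\delta/2$, this gives

$$\sum_i\mathrm EY_i\preceq2\sum_iY_i+\theta I.$$

Finally, $\sum_i\mathrm EY_i(u,v)=\frac1{nK}\sum_{i,k}(x_i\cdot(u_{r(i)}-v_k))^2$. By Jensen's inequality, this is at least the left side of the lemma. ∎

### Proof of Theorem 3

We have $\epsilon_0\le P(0)-D(0)=\frac12$.

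*The mean iteration.* Let $Q=I+\frac cn\Gamma\preceq(1+c)I$. Then $\alpha^*=Q^{-1}y$ and $\epsilon_t=\frac1{2n}\|f_t\|^2$, where $f_t=Q^{1/2}(\alpha^t-\alpha^*)$.

For a partition $q$, let $H$ be as in Lemma 2, and let $W=\mathrm{diag}(\pi_i/H_{ii})$. Lemma 1(a) gives $H\succeq Q$. The mean projection is $\Pi=WH$, and $\alpha^{t-1}-\hat\alpha=H^{-1}Q(\alpha^{t-1}-\alpha^*)$. Hence the conditional mean of $f_t$ is $S_qf_{t-1}$, where

$$S_q=I-Q^{1/2}A_qQ^{1/2},\qquad A_q=H^{-1/2}\big[I-(I-H^{1/2}WH^{1/2})^m\big]H^{-1/2}.$$

Since $0\le1-(1-x)^m\le\min\{1,mx\}$ on $[0,1]$, we have $0\preceq A_q\preceq H^{-1}$ and $A_q\preceq mW$. In particular, $0\preceq S_q\preceq I$. These matrices do not depend on the labels.

*A common slow direction suffices.* Suppose that a unit vector $z$ satisfies $z^\top(I-S_q)z\le\gamma\le\frac13$ for both partitions. Put $E_q=I-S_q^{1/2}$. Then $\|E_qz\|^2\le z^\top E_qz\le\gamma$, so

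$$z^\top S_s^{1/2}S_r^{1/2}z\ge1-3\gamma.$$

The spectral radius of $S_sS_r$ equals $\|S_s^{1/2}S_r^{1/2}\|^2$, which is at least $(1-3\gamma)^2$. The alternating product $\Psi_T$ of $T$ factors therefore has norm at least $(1-3\gamma)^{T+1}$. For odd $T$, this follows by appending one more contraction. Apply Jensen's inequality to the sampling, and then average over the labels:

$$\mathrm E\epsilon_T\ge\frac1{2n}\|\Psi_TQ^{-1/2}\|_F^2\ge\frac{(1-3\gamma)^{2T+2}}{2n(1+c)}.$$

It remains to find data and a vector $z$ with $\gamma=12/\Lambda_0$.

*Construction.* Each $x_i$ will be zero or a standard basis vector. Assume that the placement is regular. Each machine then has at least $N/2$ unshared examples.

Choose a basis vector, and let $U_k$ be the set of its unshared occurrences on machine $k$, for $k=1,2$. Let $z$ be the unit vector proportional to $\mathbf 1_{U_1}/|U_1|-\mathbf 1_{U_2}/|U_2|$. Then $Qz=z$, so $z^\top(I-S_q)z=z^\top A_qz$. On the support of $z$ we have $\pi_i\le2/N$ and $H_{ii}=1+c/N$. Hence

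$$z^\top A_qz\le\frac{2m}{c+N}.\tag{12}$$

Suppose that machine $k$ owns $b_k$ occurrences of this basis vector under $q$. The corresponding block of $H$ is $I+\frac cN\mathbf 1\mathbf 1^\top$. Inverting it gives

$$z^\top A_qz\le z^\top H^{-1}z\le\max_{k=1,2}\frac{N+c(b_k-|U_k|)}{N+cb_k}.\tag{13}$$

If $c\le N$ or $M=0$, take $x_i=1$ for all $i$. Then $b_k\ge N/2$ and $b_k-|U_k|\le2M$. So (13) is at most $\frac2c+\frac{4M}N\le\frac2c+\frac{8M}{c+N}$.

Otherwise, give each of machines 1 and 2 exactly $\lfloor1/p\rfloor$ occurrences of each of $\lfloor M\rfloor$ basis vectors. Set all remaining $x_i$ to zero. A given basis vector has no shared occurrence with probability at least $(1-p)^{2/p}\ge\frac1{16}$, independently of the others. Except with probability $(15/16)^{\lfloor M\rfloor}\le\delta/2$, such a vector exists, and we choose it. Then $b_k=|U_k|\ge N/(2M)$. So (13) is at most $\frac{2M}c\le\frac{4M}{c+N}$.

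In both cases, (13) is at most $10/\min\{c,(c+N)/M\}$. Together with (12), this gives $\Lambda_0\,z^\top A_qz\le12$. ∎

### Proof of Lemma 4

Let $\sigma_i$ and $\sigma_{ia}$ denote independent random signs. We use two published results.

- **Symmetrization** (van der Vaart and Wellner, 1996, Lemma 2.3.7, with Chebyshev's inequality). For independent processes $f_i$ and $x>0$ with $x^2\ge8\sup\sum_i\mathrm{Var}f_i$,
$$\Pr\Big(\sup\Big|\sum_i(f_i-\mathrm Ef_i)\Big|>x\Big)\le4\Pr\Big(\sup\Big|\sum_i\sigma_if_i\Big|>\frac x4\Big).$$
- **Vector contraction** (Maurer, 2016). If the functions $\Phi_i$ are $\kappa$-Lipschitz in the Euclidean norm, then over any bounded set of vector sequences $(\zeta_i)$,
$$\mathrm E\sup\sum_i\sigma_i\Phi_i(\zeta_i)\le\sqrt2\,\kappa\,\mathrm E\sup\sum_{i,a}\sigma_{ia}\zeta_{ia}.$$

*Reduction.* Rounding up changes $\Delta$ and $\rho$ by at most a factor of two. It therefore suffices to treat the $(n+1)^2$ pairs with values in $\{2^jR_0:0\le j\le n\}$. Fix one pair. All suprema below are over the triples $(u,v,w)$ that it allows. Put

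$$f_i=\mathbf 1_{i\in\mathcal S}\,B_i(v_{s(i)},u_{r(i)}),\qquad \tau=L\big(\ell^{3/2}K\sqrt M\,\Delta^2+\ell\sqrt{KM}\,\Delta\rho\big).$$

Since $B_i$ is convex in its first argument, $\mathrm Ef_i\ge pB_i(\bar v,u_{r(i)})$. Since $pn=KM$, it is enough to prove $\sup|\sum_i(f_i-\mathrm Ef_i)|\le C\tau$.

Smoothness gives $0\le B_i(a,b)\le L(\|a-w\|^2+\|b-w\|^2)$. Thus $f_i\le LK\Delta^2$ and $\sum_i\mathrm Ef_i\le LKM\Delta^2$, which imply $\sum_i\mathrm Ef_i^2\le\tau^2$. Symmetrization applies. We now fix a regular placement and bound $\sup|\sum_i\sigma_if_i|$.

*Splitting by size.* Form a bipartite multigraph with $K$ vertices on each side. Each shared example is an edge from left vertex $r(i)$ to right vertex $s(i)$. All degrees are at most $2M$. A triple assigns a vector $z_\nu$ to each vertex $\nu$, namely $u_k-w$ on the left and $v_k-w$ on the right. These vectors satisfy $\sum_\nu\|z_\nu\|^2\le K\Delta^2$.

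Let $V_0$ contain all vertices, and let $V_j=\{\nu:\|z_\nu\|>2^{j-1}\Delta\}$ for $j\ge1$. Then $|V_j|\le K_j:=4^{1-j}K$. With $J=\lceil\log_4K\rceil$, the set $V_{J+1}$ is empty, and $K_j>1$ for $j\le J$.

Let $I_j$ consist of the edges that meet $V_j$ but not $V_{j+1}$. The sets $I_0,\dots,I_J$ partition $\mathcal S$, and they have three properties:

- $|I_j|\le2MK_j$.
- Both endpoints of each edge in $I_j$ have $\|z_\nu\|\le b_j:=2^j\Delta$.
- $I_j$ is determined by $(V_j,V_{j+1})$, so it takes at most $(2K+1)^{2K_j}\le e^{4K_j\ell}$ values as the triple varies.

*One level.* Fix $j$ and a possible value $I$ of $I_j$. Let $Y_I$ be the supremum of $|\sum_{i\in I}\sigma_if_i|$ over the allowed triples with $\|z_\nu\|\le b_j$ at all endpoints of $I$. For $i\in I$, the term $f_i$ is a fixed function of

$$\zeta_i=\big(x_i\cdot(w-w^*),\ x_i\cdot(u_{r(i)}-w),\ x_i\cdot(v_{s(i)}-w)\big).$$

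The scalar function $\phi_i(a)-\phi_i(b)-\phi_i'(b)(a-b)$ is locally Lipschitz. Both of its partial derivatives have magnitude at most $L|a-b|$ almost everywhere. Hence $f_i$ is $5Lb_j$-Lipschitz in $\zeta_i$ on the convex region $|\zeta_{i2}|,|\zeta_{i3}|\le b_j$.

Apply vector contraction to $f_i$ and to $-f_i$. The class contains the zero function, so the two one-sided suprema sum to at least $Y_I$. Cauchy–Schwarz, together with $b_j\sqrt{|I|}\le\Delta\sqrt{8KM}$, gives

$$\mathrm EY_I\le CLb_j\sqrt{|I|}\,(\rho+\sqrt K\Delta)\le CL\big(\sqrt{KM}\,\Delta\rho+K\sqrt M\,\Delta^2\big).$$

Changing one sign changes $Y_I$ by at most $4Lb_j^2$. By the bounded differences inequality, except with probability $e^{-C_1K_j\ell}$,

$$Y_I-\mathrm EY_I\le Lb_j^2\sqrt{8|I|\,C_1K_j\ell}\le16LK\Delta^2\sqrt{C_1M\ell}.$$

*Union bound.* These estimates hold for all $j$ and $I$, except with probability $(J+1)e^{-(C_1-4)\ell}$. Summing over the $J+1\le C\ell$ levels gives $\sup|\sum_i\sigma_if_i|\le C\tau$. Accounting for irregular placements, symmetrization and all pairs $(\Delta,\rho)$, the total failure probability is at most

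$$4(n+1)^2\big(2Ke^{-M/3}+(J+1)e^{-(C_1-4)\ell}\big).$$

This is at most $\delta/2$ when the absolute constants $C_0$ and $C_1$ are large enough. ∎
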